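\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Optimal Rate for Multiscale Quantile Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantile forecast can be audited by betting on whether each response falls below it, on it, or above it. Ullah (2026) proved that a mixture of such bets over refining covariate trees has the largest almost-sure growth rate available to any valid sign-based evidence sequence, for iid data with uniformly positive sign probabilities. We give a short, self-contained proof for the same mixture. Breaking ties reduces the three signs to a coin whose likelihood ratio is itself a bet. That ratio bounds the rate of every valid sequence from above. The mixture attains the bound because it gives positive weight to a short interval of bets in each cell. The argument needs no regret bound, enumeration of prunings, empirical cell frequencies, or martingale convergence theorem. It also needs no positivity assumption, so it covers continuous outcomes.
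\end{abstract}

\noindent\textbf{MSC2020:} Primary 62L10; secondary 62G10.\\
\textbf{Keywords:} Context-tree weighting; e-process; growth rate; quantile forecast; randomized tie-breaking.

\section{Introduction}

A forecast is a $\tau$-quantile exactly when ties can be broken so that the response counts as low with probability $\tau$. Suppose that a response falls below, on, and above a proposed median with probabilities $(0.6,0.3,0.1)$. Breaking ties at random can produce any low probability in $[0.6,0.9]$. This interval misses $1/2$, so the forecast is wrong. Its nearest point to $1/2$ is $0.6$, and the best audit gathers evidence at the rate at which a coin of bias $0.6$ can be told from a fair one.

With covariates, this bias becomes an unknown function $u(x)$. \citet{ullah} constructs an evidence process $V$ by mixing bets over stakes, tree prunings, and tree depths. His main result, Theorem~8, states that $V$ is valid under the conditional quantile null. For iid alternatives whose three sign probabilities are bounded away from zero, it also states that $V$ grows at the conditional sign-information rate and that no valid sign-based sequence grows faster.

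We prove the whole theorem from two elementary facts. Proposition~\ref{prop:coin} identifies the bet indexed by $u(x)$ with a likelihood ratio against a null law. Proposition~\ref{prop:path} shows that $V$ is valid and that, on every path, it nearly dominates a smoothed version of the bet indexed by any step function. Theorem~\ref{thm:main} follows by taking a step function close to $u$ in $L^1$.

\paragraph{Related work.}

The only earlier proof that we know is that of \citet{ullah}. It combines context-tree weighting \citep{willems} with a universal-portfolio regret bound \citep{cover}, computes the rate at each fixed resolution, and passes to the limit by martingale convergence. \citet[Section~4]{ramdas} also uses regret bounds and martingale convergence for partition-based two-sample tests. \citet{waudby} derive optimal growth from portfolio regret for a general class of bets.

The devices used here have earlier sources. Keeping only a shrunken copy of the parameter set near a target is the method of \citet{blum} for universal portfolios. \citet{flynn} show, under an integrability condition, that a general mixture grows at least at the essential supremum of the rates of its components. Approximating a clipped optimal bet under a Lipschitz loss appears in \citet[Lemma~5.3]{ramdas}. Randomizing at an atom is the classical distributional transform \citep{ruschendorf}, and \citet[Appendix~C.5]{antonov} apply it to correct quantile forecasts. Our upper bound is the standard likelihood-ratio comparison found in \citet{algoet}, \citet{ullah}, and \citet[Lemma~2.2]{ramdas}. None of these results is assumed below.

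\paragraph{Contribution.}

The process and the rate are Ullah's, and our contribution is the proof. The main saving is in the attainment half, where the linear inequality \eqref{eq:key} replaces the regret analysis and the study of rates at finite resolution. Beyond basic integration, we use the strong law of large numbers and the density of step functions in $L^1$. As a by-product, the theorem holds for every iid law.

\section{The conditional null and the tree mixture}

We recall the definitions of \citet{ullah}. Fix $0<\tau<1$ and put $\kappa=\min(\tau,1-\tau)$. Round $t$ reveals a covariate $X_t\in[0,1]^m$, a forecast $q_t$, and then a response $Y_t$. Write $\F_t$ for the information after round $t$. The forecast is measurable with respect to $\G_t=\sigma(\F_{t-1},X_t)$. The sign $Z_t$ is $L$, $T$, or $R$ when $Y_t-q_t$ is negative, zero, or positive, respectively. The null hypothesis is that, almost surely for every $t$,
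\begin{equation}\label{eq:null}
\Pp(Z_t=L\mid\G_t)\leq\tau,\qquad \Pp(Z_t=R\mid\G_t)\leq1-\tau.
\end{equation}
We call a law of one pair $(X,Z)$ \emph{null} if it satisfies these inequalities conditionally on $X$. A law and its iid product are denoted by the same letter.

Bisecting the coordinates in cyclic order gives an infinite binary tree of cells, in which each cell $v$ is the disjoint union of its children $v0$ and $v1$. The cells generate the Borel sigma field of the cube. Suppose that $v$ contains $N$ of the first $n$ covariates, of which $N_L$ carry the sign $L$ and $N_R$ the sign $R$. Its local evidence is
\begin{equation}\label{eq:U}
\begin{gathered}
U_{v,n}=\tfrac12B_\tau(N_L,N)+\tfrac12B_{1-\tau}(N_R,N),\\
B_r(k,N)=\int_0^1\{1+\lambda(1/r-1)\}^k(1-\lambda)^{N-k}\,d\lambda.
\end{gathered}
\end{equation}
With $|v|$ denoting the depth of $v$, set
\begin{equation}\label{eq:tree}
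W^{(D)}_{v,n}=
\begin{cases}
U_{v,n},&|v|=D,\\
\tfrac12U_{v,n}+\tfrac12W^{(D)}_{v0,n}W^{(D)}_{v1,n},&|v|<D,
\end{cases}
\qquad
V_n=\sum_{D=0}^\infty2^{-D-1}W^{(D)}_{\mathrm{root},n}.
\end{equation}

Let $d(s\Vert r)=s\log(s/r)+(1-s)\log\{(1-s)/(1-r)\}$, where $0\log0=0$. If a law $Q$ gives the signs $L,T,R$ the conditional probabilities $p(x)=(a(x),b(x),c(x))$, its information rate is
\[
I=\E_QJ_\tau(p(X)),\qquad
J_\tau(a,b,c)=
\begin{cases}
d(a\Vert\tau),&a>\tau,\\
d(c\Vert1-\tau),&c>1-\tau,\\
0,&\text{otherwise.}
\end{cases}
\]

\section{One family of sign factors and its information}

For $s\in[0,1]$, define
\begin{equation}\label{eq:f}
f_s(L)=\frac s\tau,\qquad f_s(R)=\frac{1-s}{1-\tau},\qquad
f_s(T)=\min\{f_s(L),f_s(R)\}.
\end{equation}
Factors of this form occur in the proof of \citet[Theorem~3]{ullah}, where they are then separated by direction. We keep them as one family. Substituting $s=\tau+(1-\tau)\lambda$ in the first term of $U_{v,n}$ and $s=\tau(1-\lambda)$ in the second gives
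\begin{equation}\label{eq:mix}
U_{v,n}=\int_0^1\prod_{t\leq n:\,X_t\in v}f_s(Z_t)\;\pi(s)\,ds.
\end{equation}
Here the probability density $\pi$ equals $1/(2\tau)$ below $\tau$ and $1/\{2(1-\tau)\}$ above it. In particular, $\pi\geq1/2$.

Given $Q$, let $u(x)$ be the point of the interval $[a(x),1-c(x)]$ nearest to $\tau$. The three cases defining $J_\tau$ correspond to $u=a$, $u=1-c$, and $u=\tau$. Since $d(c\Vert1-\tau)=d(1-c\Vert\tau)$,
\begin{equation}\label{eq:I}
I=\E_Q\,d(u(X)\Vert\tau).
\end{equation}

\begin{proposition}[Reduction to a coin]\label{prop:coin}
Every law $Q$ of $(X,Z)$ extends to a law of $(X,Z,H)$, with $H\in\{0,1\}$, that has a density $\ell$ with respect to a law $P^*$ whose $(X,Z)$-marginal is null. Moreover, $\log\ell$ is $Q$-integrable with mean $I$, and $\ell=f_{u(X)}(Z)$ holds $Q$-almost surely.
\end{proposition}

\begin{proof}
We omit the argument $X$ from $a$, $b$, and $u$. Put $H=1$ if $Z=L$ and $H=0$ if $Z=R$. At a tie, put $H=1$ with probability $(u-a)/b$ and $H=0$ otherwise. Then $Q(H=1\mid X)=u$.

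To obtain $P^*$, keep the law of $X$ and the law of $Z$ given $(X,H)$, but let $P^*(H=1\mid X)=\tau$. For a value of $H$ with conditional $Q$-probability zero, take $Z=T$. Under $P^*$, the sign $L$ still forces $H=1$ and the sign $R$ still forces $H=0$, so the marginal law of $(X,Z)$ is null. Only the bias of $H$ has changed, and therefore
\[
\ell=\frac{dQ}{dP^*}=
\begin{cases}
u/\tau=f_u(L),&H=1,\\
(1-u)/(1-\tau)=f_u(R),&H=0.
\end{cases}
\]
Under $Q$, the variable $\log\ell$ is bounded above and has conditional mean $d(u\Vert\tau)\geq0$ given $X$. It is thus integrable, with mean $I$ by \eqref{eq:I}.

The display gives $\ell=f_u(Z)$ away from ties. If $u>\tau$, then $u=a$, so ties receive $H=0$. If $u<\tau$, then $u=a+b$, so ties receive $H=1$. In either case a tie selects the smaller of $f_u(L)$ and $f_u(R)$, which is $f_u(T)$. If $u=\tau$, all these values equal one.
\end{proof}

For positive sign probabilities, the sign law under $P^*$ is the projection in \citet[Theorem~4]{ullah}. The coin construction applies unchanged on the boundary. For example, $p=(1,0,0)$ gives the null sign law $(\tau,1-\tau,0)$ and the rate $\log(1/\tau)$.

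\section{Sequential validity and comparison with step functions}

A \emph{step function} is a map $g:[0,1]^m\to[0,1]$ that is constant on each cell of some depth $D$.

\begin{proposition}[Validity and a pathwise comparison]\label{prop:path}
Under \eqref{eq:null}, $V$ is a nonnegative $(\F_n)$-supermartingale with $V_0=1$. For every step function $g$ and every $\eps>0$, there is a constant $\gamma>0$ such that, for all $n$ and all data sequences,
\begin{equation}\label{eq:path}
V_n\geq\gamma\prod_{t=1}^n\frac{f_{g(X_t)}(Z_t)+\eps}{1+3\eps}.
\end{equation}
\end{proposition}

\begin{proof}
Because $f_s(T)$ is the smallest value of $f_s$, the null gives
\[
\E\{f_s(Z_t)\mid\G_t\}\leq f_s(T)+\tau\{f_s(L)-f_s(T)\}+(1-\tau)\{f_s(R)-f_s(T)\}=1.
\]
The event $\{X_t\in v\}$ belongs to $\G_t$, so each product in \eqref{eq:mix} is a process $M$ with $M_0=1$ and $\E(M_t\mid\G_t)\leq M_{t-1}$. Probability mixtures inherit this property by Tonelli's theorem. The product $W^{(D)}_{v0}W^{(D)}_{v1}$ inherits it from its factors, since at most one of them changes at time $t$ and $X_t$ determines which. Induction from depth $D$ to the root, followed by mixing over $D$, gives the property for $V$. Conditioning on $\F_{t-1}$ proves the first assertion.

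For $w\in[0,1]$, let $s$ lie in the interval
\[
\frac{w+\eps}{1+3\eps}\leq s\leq\frac{w+2\eps}{1+3\eps},
\]
which is contained in $[0,1]$. The right inequality says that $1-s\geq(1-w+\eps)/(1+3\eps)$. Dividing the lower bounds for $s$ and $1-s$ by $\tau$ and $1-\tau$ yields
\begin{equation}\label{eq:key}
f_s(z)\geq\frac{f_w(z)+\eps}{1+3\eps}
\end{equation}
for $z=L,R$, and taking the minimum gives it for $z=T$. The interval has $\pi$-mass at least $\delta=\eps/(2+6\eps)$.

Let $g$ be constant on the cells of depth $D$. Discarding nonnegative terms in \eqref{eq:tree} gives
\[
V_n\geq2^{-D-2^D}\prod_{|v|=D}U_{v,n}.
\]
In each cell, restrict the integral \eqref{eq:mix} to the interval above, with $w$ the value of $g$ on that cell, and apply \eqref{eq:key}. Every observation lies in exactly one of these cells, so \eqref{eq:path} holds with $\gamma=2^{-D}(\delta/2)^{2^D}$.
\end{proof}

The added $\eps$ in \eqref{eq:path} keeps every factor away from zero. Its logarithm is then bounded and Lipschitz in the value of $g$, so approximation in $L^1$ suffices for the rate.

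\section{The optimal growth rate}

We use one standard fact from measure theory. If an algebra of sets generates the sigma field of a probability space, every measurable set differs from some member of the algebra by a set of arbitrarily small probability \citep[Section~13, Theorem~D]{halmos}. Apply this to the finite unions of cells and the law of $X$. Approximating $u$ by a simple function, replacing its level sets by such unions, and truncating to $[0,1]$ shows that
\begin{equation}\label{eq:dense}
\inf_{g\text{ step}}\E_Q|g(X)-u(X)|=0.
\end{equation}

\begin{theorem}[Optimal rate under every iid law]\label{thm:main}
Under \eqref{eq:null}, $V$ is a nonnegative supermartingale with $V_0=1$. If the pairs $(X_t,Z_t)$ are iid with an arbitrary law $Q$, then the following hold.
\begin{enumerate}
\item[(i)] Let $E_n\geq0$ be measurable functions of the first $n$ pairs such that $\E_PE_n\leq1$ for every $n$ and every iid null law $P$. Then $\limsup_n n^{-1}\log E_n\leq I$ holds $Q$-almost surely.
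\item[(ii)] $n^{-1}\log V_n\to I$ holds $Q$-almost surely.
\item[(iii)] If the null inequalities fail on a set of covariates of positive probability, then $I>0$ and $V_n\to\infty$ holds $Q$-almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Validity was shown in Proposition~\ref{prop:path}.

(i) Extend the pairs to iid triples as in Proposition~\ref{prop:coin}, and put $\Lambda_n=\prod_{t\leq n}\ell(X_t,Z_t,H_t)$. Then $\Lambda_n>0$ almost surely under $Q$, and
\[
\E_Q(E_n/\Lambda_n)=\E_{P^*}\bigl(E_n\ind\{\Lambda_n>0\}\bigr)\leq1.
\]
Hence $\sum_nn^{-2}E_n/\Lambda_n$ has finite mean, so almost surely $E_n\leq n^2\Lambda_n$ for all large $n$. The strong law gives $n^{-1}\log\Lambda_n\to I$, which proves (i).

(ii) Fix $\eps>0$ and use \eqref{eq:dense} to choose a step function with $\E_Q|g(X)-u(X)|\leq\kappa\eps^2$. By \eqref{eq:f}, each map $s\mapsto\log\{f_s(z)+\eps\}$ is bounded on $[0,1]$ and Lipschitz with constant $1/(\kappa\eps)$. Together with Proposition~\ref{prop:coin}, this gives
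\[
\E_Q\log\{f_{g(X)}(Z)+\eps\}\geq\E_Q\log\{f_{u(X)}(Z)+\eps\}-\eps\geq I-\eps.
\]
Take logarithms in \eqref{eq:path} and apply the strong law to obtain, almost surely,
\[
\liminf_n\frac{\log V_n}{n}\geq I-\eps-\log(1+3\eps).
\]
Let $\eps\downarrow0$ along a sequence. Part (i), applied to $E_n=V_n$, supplies the matching upper bound.

(iii) The null inequalities fail at $x$ exactly when $u(x)\neq\tau$, that is, when $d(u(x)\Vert\tau)>0$. Thus $I>0$ by \eqref{eq:I}, and (ii) gives $V_n\to\infty$.
\end{proof}

Theorem~\ref{thm:main} contains every assertion of \citet[Theorem~8]{ullah}, without the hypothesis that the sign probabilities are at least some $\eta>0$. In particular, it covers responses that never tie with the forecast. Ullah uses positivity only in the upper bound, to make $Q$ and $P^*$ equivalent with a bounded log ratio. As part (i) shows, absolute continuity in one direction and an integrable log ratio are enough.

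\section{Discussion}

The original proof compares the mixture with the best bet in hindsight. It expands the tree over its prunings, bounds each local mixture through a polynomial expansion and beta integrals, and maximizes the empirical log capital \citep[Theorems~5 and~7]{ullah}. It then takes limits of the empirical sign frequencies within cells, using the continuity of $J_\tau$ \citep[Corollary~6]{ullah}. Finally, martingale convergence and dominated convergence carry the resulting rates to $I$.

The proof above compares the mixture with one deterministic bet, and these steps drop out. The comparison is \eqref{eq:key}, and the strong law is applied to a single bounded sequence, so empty cells and cells of probability zero need no separate treatment. The only fact used about refinement is \eqref{eq:dense}, which is more elementary than martingale convergence. For the same reason, the proof applies to any covariate space with a binary tree of cells generating its sigma field.

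The shorter route gives less information at a fixed sample size. The constant in \eqref{eq:path} pays for every cell of depth $D$, whereas the oracle inequality of \citet[Theorem~7]{ullah} charges a pruning only for the nodes it visits. That inequality remains the appropriate tool for studying how quickly the tree adapts to a localized error.

\end{document}
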